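# Aggregating Inductive Expertise up to Isomorphism

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of language learners can be merged into one learner, with no test for the equivalence of conjectures, when more than two thirds of its members succeed. We study this problem for conjectures that need only be correct up to isomorphism. For recursive learners of equivalence structures, no success ratio below one suffices. Our main results concern Borel aggregators that see only the conjectures of $m$ learners, at least $n$ of whom succeed, where $m/2<n<m$. First, for every Borel action of a Polish group, there is an aggregator with Borel witnesses to its correctness if and only if orbit equivalence is Borel. Second, for countable graphs no aggregator always converges to a copy of the team's graph, even if no witnesses are demanded. Third, there is a Borel recoding of countable structures, preserving and reflecting isomorphism, in which the team's result can be reported whenever $n/m>2/3$. This bound is exact for every Borel class of structures whose isomorphism relation is not Borel.

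## 1. INTRODUCTION

Suppose that several scientists study one system and that you must write their joint report. From time to time each of them sends you a model, consisting of some posited objects and the relations among them. Most of the scientists will eventually settle on correct models. But they work apart, and each invents his own names for the objects he posits, so the correct models will be isomorphic rather than identical. You would like your own successive reports to settle on a correct one.

If you can tell which models are isomorphic, you may look for a stable, agreeing majority and copy one of its members. If the scientists share their names, you need no such test, since each atomic statement can be put to a vote. This paper asks what can be done when neither resource is available.

The aggregation problem is due to Osherson, Stob, and Weinstein (1986), hereafter OSW. They sought a universal procedure for turning successful teams into successful individuals, and they traced the difficulty to the recognition of equivalent theories. For r.e. languages they proved that a success ratio of two thirds is insufficient, whereas at any larger ratio a vote on each word makes recognition unnecessary. Thresholds for other criteria of function and language identification were found by Pitt and Smith (1988) and by Jain and Sharma (1995, 1996). In those settings the objects have common names. The identification of structures has its own literature, including Osherson and Weinstein (1986), Fokina, Kötzing, and San Mauro (2019), and Bazhenov, Fokina, and San Mauro (2020). We know of no earlier treatment of aggregation up to isomorphism.

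For the most part we allow the aggregator to be any Borel function of the conjectures it has received. This is far more than a machine can do, but it is not enough to test countable graphs for isomorphism (Friedman and Stanley, 1989). So the question raised by OSW arises again: can a large enough majority take the place of an equivalence test?

The answer depends on what is asked of the report. A *native* report is a model of the kind the scientists submit, as opposed to a faithful recoding of one. A *certified* report comes with a Borel procedure that matches it to the world, or to the world's recoding, once the successful scientists' models have been matched to the world. For countable graphs, and teams in which at least $n$ of $m$ members succeed, $m/2<n<m$, we settle all four cases.

| Report | Certified | Not required to be certified |
|---|---|---|
| Native | impossible | impossible |
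| Suitably recoded | impossible | possible exactly when $n/m>2/3$ |

The first column is a case of a general characterization. For any Borel action of a Polish group, certified aggregation is possible just in case equivalence is Borel (Proposition 4.A). Thus an aggregator that tolerates even one unsuccessful scientist, and certifies its reports, yields an equivalence test.

The upper right entry is Corollary 5.A. Its counterpart for machines holds even when the aggregator may read the data and the team's programs (Proposition 5.A).

The lower right entry comes from a universal construction for countable structures (Proposition 6.A). It produces a complete invariant of the majority's structure without determining who belongs to the majority.

Sections 2 and 3 fix the framework. Sections 4, 5, and 6 are independent of one another.

## 2. PRELIMINARIES

The natural numbers are denoted by $N$. The $e$th r.e. set is $W_e$, and its relativization to an oracle $J$ is $W_e^J$. For descriptive set theory we follow Kechris (1995).

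A *theory space* is a nonempty standard Borel space $X$ with a Borel action of a Polish group $G$. Its points are *theories*. If $x=gy$, we call $g$ a *dictionary* from $y$ to $x$ and write $x\sim y$. The space is *recognizable* just in case $\sim$ is a Borel subset of $X^2$.

The principal example is a *Borel class*. This is a nonempty, isomorphism-closed Borel set of structures with universe $N$, in a countable language of relation symbols of positive arity. The group consists of the permutations of $N$, and dictionaries are isomorphisms. Structures built on other explicitly enumerated infinite sets are tacitly transferred to $N$.

We use four standard facts.

**(F1)** Let $B\subseteq Z\times P$ be Borel, with $Z$ standard Borel and $P$ Polish, and let $W\subseteq P$ be open. The conditions "$B_z$ is comeager in $W$" and "$B_z$ is nonmeager in $W$" are Borel in $z$ (Kechris, 16.1).

**(F2)** The closed subsets of a Polish space form a standard Borel space, whose Borel structure is generated by the conditions "meets $V$" for open $V$. There is a Borel function that selects a point from each nonempty closed set (Kechris, 12.6, 12.13).

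**(F3)** Let $\pi:C\to Z$ and $v:C\to H$ be Borel maps between nonempty standard Borel spaces. If $v$ is constant on each fiber of $\pi$, then $v=t\circ\pi$ for some Borel $t:Z\to H$. (Embed $H$ in $2^N$ and apply the separation theorem for analytic sets, Kechris, 14.7, to each coordinate.)

**(F4)** Stabilizers in a theory space are closed (Kechris, 9.17). If the space is recognizable, the map $(y,x)\mapsto\{g\mid gy=x\}$ is Borel (Becker and Kechris, 1996, Theorem 7.1.2). By (F2), a dictionary between equivalent theories can then be chosen by a Borel function.

## 3. PARADIGMS OF AGGREGATION UP TO ISOMORPHISM

Whenever the notation $[n,m]$ is used, it is assumed that $m/2<n<m$. A *coalition* is an $n$-element subset of $\{1,\dots,m\}$. Any two coalitions intersect, and every member is omitted from some coalition.

**DEFINITION 3.A.** Let $X$ and $Y$ be theory spaces, with groups $G$ and $H$. A *translation* is a Borel map $\rho:X\to Y$ such that $x\sim x'$ if and only if $\rho(x)\sim\rho(x')$.

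Thus translations are Borel reductions in the usual sense.

**DEFINITION 3.B.** A *profile* is an element of $X^m$. A *record* is an infinite sequence of profiles. Member $i$ *converges to* $x$ in a record if the $i$th coordinate equals $x$ in all but finitely many of its profiles.

Let $\Theta$ be a Borel map from finite nonempty sequences of profiles to $Y$. It *converges to* $z$ on a record if it has value $z$ on all but finitely many initial segments.

(i) $\Theta$ is an *$[n,m]$-aggregator via* $\rho$ just in case, for every record and every $y\in X$, if at least $n$ members converge to theories equivalent to $y$, then $\Theta$ converges to a theory equivalent to $\rho(y)$.

(ii) Such an aggregator is *native* if $Y=X$ and $\rho$ is the identity.

(iii) It is *certified* if for each coalition $S$ there is a Borel map $u_S$ into $H$ with the following property. Whenever each $i\in S$ converges to $g_iy$ in the record $r$, $\Theta$ converges on $r$ to
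$$u_S\big(r,y,(g_i)_{i\in S}\big)\,\rho(y).$$

These aggregators are "pure" in the terminology of OSW, since they see conjectures only. The maps $u_S$ are given much more: the true theory, a successful coalition, and its dictionaries. They are subject to no coherence conditions. In particular they need not respect composition, unlike the functorial reductions of Lupini (2017).

We also need a version without revisions.

**DEFINITION 3.C.** An *$[n,m]$-rule via* $\rho$ is a Borel map $F:X^m\to Y$ such that $F(\bar x)\sim\rho(y)$ whenever at least $n$ coordinates of $\bar x$ are equivalent to $y$. It is *native* if $\rho$ is the identity. It is *certified* if for each coalition $S$ there is a Borel map $u_S$ such that
$$F(\bar x)=u_S\big(\bar x,y,(g_i)_{i\in S}\big)\,\rho(y)$$
whenever $x_i=g_iy$ for all $i\in S$.

The first proposition adapts familiar arguments. Part (ii) combines the vacillating third scientist of OSW with the locking sequences of Blum and Blum (1975). Part (iv) is the method of OSW, Proposition 8.C(i).

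**PROPOSITION 3.A.** *Let $X$ be a theory space.*

(i) *If $X$ is recognizable, it has a native, certified $[n,m]$-aggregator.*

(ii) *If $n/m\le 2/3$ and $X$ has an $[n,m]$-aggregator via some translation, then $X$ is recognizable.*

(iii) *An $[n,m]$-aggregator via $\rho$ yields an $[n,m]$-rule via $\rho$, which is certified if the aggregator is.*

(iv) *If $n/m>2/3$, a $[2n-m,n]$-rule via $\rho$ yields an $[n,m]$-aggregator via $\rho$.*

*Proof.* At each moment, let the *score* of a member be the time of his latest change of conjecture, or $0$ if there has been none. Scores of convergent members stabilize, and the others tend to infinity. All ties are broken in a fixed order.

(i) Among the coalitions whose current conjectures are pairwise equivalent, choose one whose largest score is least, and copy its first member. If there is none, output a fixed theory. When a successful coalition exists, the choice stabilizes on a coalition of convergent members with equivalent limits. This coalition meets the successful one, so the limit is correct. The maps $u_S$ come from (F4).

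(ii) Partition the team into three groups of size at most $m-n$. Any two groups together have at least $n$ members. Given $x$ and $x'$, let the first group always conjecture $x$ and the second always $x'$. Let the third choose between them as a binary sequence dictates. Call a nonempty binary string *locking* if the aggregator has the same output on it as on all its finite extensions.

If $x\sim x'$, the aggregator converges for every infinite binary sequence. Hence a locking string exists, for otherwise successive extensions would force infinitely many changes. Conversely, a locking string can be continued with $x$ forever or with $x'$ forever. Its output is therefore equivalent to both $\rho(x)$ and $\rho(x')$, so $x\sim x'$. The existence of a locking string is a Borel condition on $(x,x')$.

(iii) Let $F(\bar x)$ be the limit of the aggregator on the constant record $\bar x,\bar x,\dots$, or a fixed theory if there is no limit. Apply the maps $u_S$ to this record.

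(iv) Apply the rule to the current conjectures of the $n$ members of least score. When the team succeeds, this profile stabilizes. At most $m-n$ of its coordinates are then incorrect, so at least $2n-m$ are correct. Note that $n/2<2n-m<n$. ∎

What remains is the case in which $X$ is not recognizable and $n/m>2/3$.

## 4. CERTIFIED AGGREGATION

For certified aggregators, neither a larger majority nor a change of theory space removes the need to recognize equivalence.

**PROPOSITION 4.A.** *For every theory space $X$ and all $m/2<n<m$, the following are equivalent.*

(i) *$X$ is recognizable.*

(ii) *$X$ has a native, certified $[n,m]$-aggregator.*

(iii) *$X$ has a certified $[n,m]$-aggregator via some translation into some theory space.*

The proof compares the certificates supplied by different coalitions. Their discrepancies generate a group of symmetries. Modulo this group, a generic certificate does not depend on the dictionaries from which it was computed, so it can be obtained without them. The step that changes one coordinate at a time resembles the proof that a continuous majority operation forces trivial homotopy groups (Taylor, 1977).

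*Proof.* By Proposition 3.A(i), only the implication from (iii) to (i) needs proof. Let $F$ be a certified rule via $\rho:X\to Y$, as given by Proposition 3.A(iii). Fix countable bases for $H$ and $G^m$.

For $y\in X$ and $\bar g\in G^m$, write $\bar gy=(g_1y,\dots,g_my)$ and
$$U_S(y,\bar g)=u_S\big(\bar gy,\,y,\,(g_i)_{i\in S}\big).$$
Then
$$F(\bar gy)=U_S(y,\bar g)\,\rho(y). \tag{1}$$
Moreover:

$$U_S(y,\bar g)\text{ is unchanged if }g_j\text{ is replaced by }g_jh,\text{ where }j\notin S\text{ and }hy=y. \tag{2}$$

Indeed, this replacement changes none of the arguments of $u_S$.

For coalitions $S$ and $T$, define the *discrepancy*
$$c_{ST}(y,\bar g)=U_S(y,\bar g)^{-1}U_T(y,\bar g).$$
By (1), it fixes $\rho(y)$. Call a basic open $V\subseteq H$ *essential for* $y$ if $\{\bar g\mid c_{ST}(y,\bar g)\in V\}$ is nonmeager for some $S,T$. Let $R_y$ consist of the points of $H$ all of whose basic neighborhoods are essential for $y$. Let $L_y$ be the closed subgroup generated by $R_y$.

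**CLAIM 1.** (a) For comeager many $\bar g$, the cosets $U_S(y,\bar g)L_y$ coincide for all $S$. (b) $L_y$ fixes $\rho(y)$. (c) The map $y\mapsto L_y$ is Borel.

*Proof of Claim 1.* The complement of $R_y$ is a countable union of inessential basic sets. So for comeager many $\bar g$ all discrepancies lie in $R_y$. This gives (a). It also shows that $R_y$ is nonempty and meets a basic set just in case that set is essential.

Every neighborhood of a point of $R_y$ contains a discrepancy. Since the stabilizer of $\rho(y)$ is a closed subgroup, (b) follows.

By continuity of the group operations, $L_y$ meets an open set $V$ just in case
$$V_1^{\pm1}\cdots V_k^{\pm1}\subseteq V$$
for some essential $V_1,\dots,V_k$ and some choice of signs. By (F1) this is a Borel condition on $y$, which proves (c).

Now fix a coalition $S_0$ and put $U=U_{S_0}$. For basic $V\subseteq H$, let $O_V(y)$ be the union of the basic open subsets of $G^m$ in which $\{\bar g\mid U(y,\bar g)\in V\}$ is comeager. Define
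$$C=\{(y,\bar g)\mid \text{for all basic }V,\ \ U(y,\bar g)\in V\iff \bar g\in O_V(y)\}.$$
The set $C$ is Borel by (F1). Each section $C_y$ is comeager, because Borel sets have the Baire property. By its definition, $U(y,\cdot)$ is continuous on $C_y$.

**CLAIM 2.** If $\bar g,\bar g'\in C_y$ and $\bar gy=\bar g'y$, then $U(y,\bar g)L_y=U(y,\bar g')L_y$.

*Proof of Claim 2.* Write $\bar g'=\bar g\bar h$, where each $h_j$ fixes $y$. For $\bar k\in G^m$ and $0\le j\le m$, put
$$\bar k^j=(k_1h_1,\dots,k_jh_j,k_{j+1},\dots,k_m).$$
Each map $\bar k\mapsto\bar k^j$ is a homeomorphism. Hence, for comeager many $\bar k$, all the $\bar k^j$ belong both to $C_y$ and to the comeager set of Claim 1(a).

Take such a $\bar k$. Given $j\ge1$, choose a coalition $S$ that omits $j$. By (2),
$$U(y,\bar k^{j-1})L_y=U_S(y,\bar k^{j-1})L_y=U_S(y,\bar k^{j})L_y=U(y,\bar k^{j})L_y .$$
Combining these equations for $j=1,\dots,m$ gives
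$$U(y,\bar k)^{-1}U(y,\bar k\bar h)\in L_y.$$
Such $\bar k$ are dense, so let them tend to $\bar g$. Then $\bar k\bar h$ tends to $\bar g'$, and all the points involved lie in $C_y$. Since $U(y,\cdot)$ is continuous there and $L_y$ is closed, the claim follows.

The closed set $U(y,\bar g)L_y$ depends in a Borel way on $(y,\bar g)$. For it meets an open set $V$ just in case there are basic $V',V''$ such that $U(y,\bar g)\in V'$, $L_y$ meets $V''$, and $V'V''\subseteq V$. Use (F2) to select a point $v(y,\bar g)$ from it.

By Claim 2, on $C$ this point depends only on $(y,\bar gy)$. So (F3) provides a Borel map $t:X\times X^m\to H$ with $v(y,\bar g)=t(y,\bar gy)$ on $C$. By (1) and Claim 1(b),
$$t(y,\bar gy)\,\rho(y)=F(\bar gy)\qquad\text{for all }\bar g\in C_y. \tag{3}$$

**CLAIM 3.** $y\sim y'$ if and only if $t(y,\bar gy')\,\rho(y)=F(\bar gy')$ for comeager many $\bar g$.

*Proof of Claim 3.* If $y'=ky$, then $\bar gy'=(g_1k,\dots,g_mk)y$. For comeager many $\bar g$ the tuple $(g_1k,\dots,g_mk)$ lies in $C_y$, and (3) applies. Conversely, a single instance of the equation gives $\rho(y)\sim F(\bar gy')\sim\rho(y')$, so $y\sim y'$.

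By (F1), Claim 3 is a Borel definition of $\sim$. ∎

**COROLLARY 4.A.** *None of the following spaces has a certified $[n,m]$-aggregator via any translation: countable graphs, countable linear orders, and countable abelian $p$-groups, under isomorphism; and ergodic measure-preserving transformations of the unit interval, under conjugacy.*

*Proof.* These equivalence relations are not Borel (Friedman and Stanley, 1989; Foreman, Rudolph, and Weiss, 2011). ∎

## 5. NATIVE AGGREGATION

We now dispense with certificates but require the report to be a copy of the team's structure. We begin with machines.

An *equivalence structure* is an equivalence relation on $N$. A machine receives its restrictions to longer and longer initial segments of $N$. The machine *identifies* $E$ if, on every copy of $E$, it converges to an index $d$ such that $W_d$, read as a set of pairs, is a copy of $E$. Fokina, Kötzing, and San Mauro (2019) found a family of equivalence structures that can be learned, but not by a machine. The next result shows that a single machine can fail even where almost unanimous teams of machines succeed.

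**PROPOSITION 5.A.** *There is a class $\mathcal E$ of recursive equivalence structures such that:*

(i) *no machine identifies every member of $\mathcal E$;*

(ii) *for each $m\ge3$ there are $m$ machines such that every member of $\mathcal E$ is identified by at least $m-1$ of them.*

A computable aggregator attached to a fixed team is a single machine. So no such aggregator exists for these teams, whatever use it makes of their programs and data.

The proof rests on a lemma related to the diagonalization against limitwise monotonic functions in Khoussainov, Nies, and Shore (1997).

**DEFINITION 5.A.** Let $\ell\in N\cup\{\infty\}$. A function $f:N^2\to N$ has *pattern* $\ell$ if it never takes the value $\ell$ and takes every other natural number as a value infinitely often.

**LEMMA 5.A.** *Let $s:N\to N$ be nondecreasing, with limit $\ell\in N\cup\{\infty\}$. Uniformly from $s$ one can compute functions $f_i(k,t,r)$, $1\le i\le m$, that are nondecreasing in $r$ and have finite limits $f_i(k,t)$. At least $m-1$ of the limit functions have pattern $\ell$.*

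*Proof.* Let $k^{[i]}$ be the least number $\ge k$ that is congruent to $i$ modulo $m$. Put $f_i(k,t,r)=k^{[i]}$ if $s(r')=k$ for some $r'$ with $t\le r'\le r$. Otherwise put $f_i(k,t,r)=k$.

If $k\ne\ell$, then $f_i(k,t)=k$ for all large $t$. This settles the case $\ell=\infty$. If $\ell$ is finite, then $f_i(\ell,t)=\ell^{[i]}$ for all $t$. So $f_i$ can take the value $\ell$ only if $\ell\equiv i\pmod m$. ∎

*Proof of Proposition 5.A.* Let $M_0,M_1,\dots$ be an effective list of total machines such that every identifiable class is identified by one of them. Such a list results from the usual delaying of computations.

Let $E(e,\ell)$ have one class of size $2e+1$, infinitely many classes of size $2k+2$ for each natural number $k\ne\ell$, and no other classes.

Fix $e$. Call an equivalence relation $\sigma$ on a finite initial segment of $N$ *admissible* if one of its classes has size $2e+1$ and the rest have even size. Call it *locking* if $M_e(\tau)=M_e(\sigma)$ for every finite extension $\tau$ that enlarges no class of $\sigma$. Failure to be locking is an r.e. condition.

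We compute a nondecreasing function $s_e$ by recording, at each step, the value of a counter $s$, initially $0$. Adopt the admissible $\sigma$ one after another, keeping each until it is found not to be locking. On adopting $\sigma$, strictly increase $s$ to a value larger than the number of elements of $\sigma$, and put $d=M_e(\sigma)$. While $\sigma$ is kept, search for an $x$ such that at least $2s+2$ pairs $(x,y)$ have appeared in $W_d$. Once one is found, retain it and maintain
$$s=\lfloor c/2\rfloor-1,$$
where $c$ is the current number of such pairs. Let $\ell_e$ be the limit of $s_e$, and let $\mathcal E$ consist of the structures $E(e,\ell_e)$.

(i) We show that $M_e$ does not identify $E(e,\ell_e)$.

Suppose first that no admissible $\sigma$ is locking. Then $\ell_e=\infty$. Start with any admissible $\sigma_0$. Given $\sigma_j$, extend it, without enlarging its classes, so that $M_e$ changes its conjecture. Add an element to each new class of odd size, and then add new classes of sizes $2,4,\dots,2j+2$. Call the result $\sigma_{j+1}$. The union is a copy of $E(e,\infty)$ on which $M_e$ diverges.

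Otherwise some $\sigma$ is kept forever. Since $\ell_e$ exceeds its size, some copy of $E(e,\ell_e)$ extends $\sigma$ without enlarging its classes. On this copy $M_e$ converges to $d=M_e(\sigma)$. Suppose $W_d$ is an equivalence structure. There are three cases.

- No $x$ is found. Then the classes of $W_d$ have bounded size.
- The count $c$ tends to infinity. Then $W_d$ has an infinite class.
- The count $c$ stabilizes. Then $W_d$ has a class of size $2\ell_e+2$ or $2\ell_e+3$, and $\ell_e>e$.

In no case is $W_d$ a copy of $E(e,\ell_e)$.

(ii) From a copy of $E(e,\ell_e)$ a machine can find $e$ in the limit. It considers guesses of the form "the class of $x$ has odd size at time $t$ and never grows afterward," and follows the first guess not yet refuted. False guesses are eventually refuted, and a true guess determines $e$.

Apply Lemma 5.A to $s_e$, for the current guess $e$. Machine $i$ conjectures the structure with one class of size $2e+1$ and, for each $(k,t)$, a class of size $2f_i(k,t)+2$. Since the approximations are nondecreasing, this structure has a recursive presentation, uniformly in $e$ and $i$. For at least $m-1$ values of $i$ it is a copy of $E(e,\ell_e)$. ∎

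Equivalence structures are recognizable, so Borel aggregators have no difficulty with them. To defeat a Borel aggregator we replace single elements by structures that it cannot tell apart.

**DEFINITION 5.B.** For a Borel class $K$, let $K^{++}$ be the following Borel class. A member is divided by one equivalence relation into infinitely many *clusters*. A second equivalence relation divides each cluster into infinitely many *parts*. Each part carries a copy of a member of $K$, and no relation of the language of $K$ holds across parts.

**PROPOSITION 5.B.** *For every Borel class $K$ and all $m/2<n<m$, the class $K^{++}$ has a native $[n,m]$-aggregator if and only if $K$ is recognizable.*

Write $A\approx_\gamma B$ if $A$ and $B$ satisfy the same $\Sigma_\gamma$ sentences of $L_{\omega_1\omega}$. For countable $\gamma$ this relation is Borel, by its back-and-forth characterization. We use the following relativized theorem on pairs of structures (Ash and Knight, 1990; 2000, Chap. 18; see also Goncharov et al., 2005).

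**LEMMA 5.B (Ash and Knight).** *Let $A\approx_\gamma B$, where $\gamma$ is a $Z$-recursive ordinal. Suppose that $Z$ computes $A$, $B$, and, uniformly, the standard back-and-forth relations of levels $\le\gamma$ on their tuples. Then for every $\Delta^0_{\gamma+1}(Z)$ set $P$ there is a uniformly $Z$-recursive sequence of structures whose $j$th term is a copy of $B$ if $j\in P$, and of $A$ otherwise.*

*Proof of Proposition 5.B.* Two clusters are isomorphic just in case each isomorphism type of part occurs equally often in both. The same criterion, with clusters in place of parts, applies to members of $K^{++}$. So if $K$ is recognizable then $K^{++}$ is too, and Proposition 3.A(i) applies.

Suppose now that $K$ is not recognizable and that $F$ is a native $[n,m]$-rule for $K^{++}$. Since $F$ is Borel, there are an oracle $Z$ and a $Z$-recursive ordinal $\xi\ge1$ such that $F(\bar x)$ is uniformly computable from the iterated jump $(\bar x\oplus Z)^{(\xi)}$.

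The Borel relation $\approx_{\xi\cdot\omega}$ differs from isomorphism on $K$. Choose nonisomorphic $A,B\in K$ related by it. By Scott's theorem they are distinguished at some countable level, and the least such level is a successor $\gamma+1$. Thus $A\approx_\gamma B$ and $\xi+\gamma=\gamma$. Interchanging $A$ and $B$ if necessary, choose a $\Sigma_{\gamma+1}$ sentence $\varphi$ that is true in $B$ and false in $A$.

Enlarge $Z$ so that Lemma 5.B applies and $\varphi$ is a $Z$-recursive $\Sigma_{\gamma+1}$ sentence. Let $J$ be a Turing-complete $\Delta^0_{\gamma+1}(Z)$ set. Because $\xi+\gamma=\gamma$,
$$\Sigma^0_{\gamma+1}(Z^{(\xi)})=\Sigma^0_{\gamma+1}(Z)=\text{the sets r.e. in }J. \tag{4}$$

For each $e$, let $s_e(r)$ count the elements enumerated in $W_e^J$ within $r$ steps. Its limit $\ell_e$ is the cardinality of $W_e^J$. Let $f_{e,i}$ be the functions that Lemma 5.A produces from $s_e$, and set $f_{e,i}(k,t,-1)=0$.

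Define $x_{e,i}\in K^{++}$ to have one cluster for each $(k,t)$. This cluster has one part for each $(r,j)\in N^2$. The part is a copy of $B$ if
$$f_{e,i}(k,t,r-1)\le j<f_{e,i}(k,t,r),$$
and a copy of $A$ otherwise. This condition is recursive in $J$, so by Lemma 5.B the structures $x_{e,i}$ can be taken uniformly $Z$-recursive. Cluster $(k,t)$ contains exactly $f_{e,i}(k,t)$ copies of $B$ and infinitely many copies of $A$.

At least $m-1$ of the limit functions $f_{e,i}$ have pattern $\ell_e$. The corresponding structures are isomorphic, and none has a cluster in which exactly $\ell_e$ parts satisfy $\varphi$. Since $n\le m-1$, the structure
$$D_e=F(x_{e,1},\dots,x_{e,m})$$
has no such cluster either.

Let $V_e$ consist of the least elements of those parts of $D_e$ that lie in the cluster of $0$ and satisfy $\varphi$. The $D_e$ are uniformly recursive in $Z^{(\xi)}$. So by (4), $V_e$ is r.e. in $J$, uniformly in $e$. The recursion theorem gives an $e$ with $W_e^J=V_e$. For this $e$, exactly $\ell_e$ parts in the cluster of $0$ satisfy $\varphi$, a contradiction.

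Thus there is no native rule, and by Proposition 3.A(iii) no native aggregator. ∎

**COROLLARY 5.A.** *The class of countable graphs has no native $[n,m]$-rule and no native $[n,m]$-aggregator. In particular, no Borel function sends every triple of graphs, two of which are isomorphic, to a copy of those two.*

*Proof.* Let $K$ be the class of graphs. The standard interpretation of structures in graphs (Hodges, 1993, Sect. 5.5) gives an isomorphism-preserving Borel map $c:K^{++}\to K$. It also gives a Borel map $d:K\to K^{++}$ such that $d(z)\cong x$ whenever $z\cong c(x)$; let $d$ take a fixed value where the interpretation does not produce a member of $K^{++}$.

A native rule $F$ for graphs would yield the native rule $d(F(c(x_1),\dots,c(x_m)))$ for $K^{++}$. The preceding proof excludes this. ∎

## 6. A UNIVERSAL TRANSLATION

If the report need be neither native nor certified, the threshold of two thirds returns.

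**PROPOSITION 6.A.** *For every Borel class $K$ there is a translation $\rho$ of $K$ into countable edge-labelled trees such that, for all $m/2<n<m$, there is an $[n,m]$-rule via $\rho$.*

Together with Proposition 3.A, this gives the following.

**COROLLARY 6.A.** *Let $K$ be a Borel class that is not recognizable, and let $m/2<n<m$. Then $K$ has an $[n,m]$-aggregator via some translation if and only if $n/m>2/3$. A single translation serves for all such $n$ and $m$.*

The tree will record the back-and-forth types of tuples up to any level at which some coalition agrees on them. Every coalition contains a correct member, so everything recorded is true of the majority's structure. Agreement at a level is signalled by the rank of a subtree, so the rule never has to decide it.

The ingredients include the tree of tuples (Friedman and Stanley, 1989; Harrison-Trainor and Montalbán, 2022) and trees determined by their ranks (Calvert, Knight, and Millar, 2006; Fokina et al., 2012). Fokina et al. reduce every $\Sigma^1_1$ equivalence relation on $N$ to isomorphism of recursive trees, which covers profiles given by recursive indices. When that construction is relativized, its isomorphism types depend on the oracle. Here they must depend on neither the minority nor the presentations, so we must control the rank of every auxiliary vertex.

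**DEFINITION 6.A.** A *system* is a countable set of *positions*, each with a finite or infinite list of sets of positions, called its *clauses*. Define by recursion on $\alpha$:

$$|p|\ge\alpha\quad\text{iff}\quad\text{for all }\beta<\alpha,\text{ every clause of }p\text{ contains a }q\text{ with }|q|\ge\beta.$$

The *value* $|p|$ is the greatest such $\alpha$, or $\infty$ if every ordinal qualifies. Thus
$$|p|=\min_{c}\ \sup_{q\in c}\,(|q|+1),$$
where $c$ ranges over the clauses of $p$, $\min\emptyset=\infty$, and $\infty+\delta=\infty$. Values other than $\infty$ are countable ordinals.

A *digraph* is a system in which each position, now called a *vertex*, has exactly one clause, its set of *children*.

In a digraph, value is the usual rank. A vertex of ordinal value has descendants of all smaller values, so the ordinal values form an initial segment. From vertices $p,q$ and a fixed countable ordinal $\delta$ we can form the following vertices.

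- The vertex $\min(p,q)$ is the pair $(p,q)$ in the product digraph, where both coordinates pass to children. Its value is $\min(|p|,|q|)$.
- The vertex $\max(p,q)$ has the children of both $p$ and $q$. Its value is $\max(|p|,|q|)$.
- The vertex $p+\delta$ is $p$ if $\delta=0$, and otherwise a new vertex with children $p+\eta$ for $\eta<\delta$. Its value is $|p|+\delta$.

**DEFINITION 6.B.** Put $\theta=\omega^\omega$ and $\kappa=\omega^{\omega+1}$.

(i) For a system $P$, let $\lambda(P)$ be the least ordinal of the form $\kappa\cdot\beta$, $\beta>0$, that exceeds all ordinal values in $P$.

(ii) For $\lambda$ of this form, a *$\lambda$-clock* is a digraph whose values are exactly $\infty$ and the ordinals below $\lambda$.

(iii) A digraph is *$\lambda$-saturated* if its ordinal values are below $\lambda$, each vertex of ordinal value has children of all smaller values, and each vertex of value $\infty$ has children of value $\infty$ and of all values below $\lambda$.

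If $\alpha<\lambda$ and $\delta<\kappa$, then $\alpha+\delta<\lambda$. Also $\omega\cdot(\alpha+1)<\alpha+\theta$ for every $\alpha$, as is seen by writing $\alpha=\theta\cdot\beta+\eta$ with $\eta<\theta$.

In the next four lemmas, to *construct* an object is to define it arithmetically, and uniformly, from the given objects and a fixed presentation of $\kappa$. Values occur only in the verifications. So all the constructions are Borel.

**LEMMA 6.A.** *From a system $P$ one can construct a digraph $P^*$, with a vertex $p^*$ for each position $p$, such that $\lambda(P^*)=\lambda(P)$. If $|p|=\infty$ then $|p^*|=\infty$, and otherwise $|p|\le|p^*|<|p|+\theta$.*

*Proof.* The vertices are pairs $(k,Q)$, where $k\in N$ and $Q$ is a nonempty finite set of positions. The children of $(k,Q)$ are the vertices $(k+1,Q')$ such that $Q'\supseteq Q$ and $Q'$ meets each of the first $k$ clauses of each member of $Q$. Put $p^*=(0,\{p\})$.

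Let $\mu(Q)$ be the least value of a member of $Q$. If $\beta<\mu(Q)$, then $(k,Q)$ has a child with $\mu(Q')\ge\beta$. Induction gives $|(k,Q)|\ge\mu(Q)$.

Next we show, by induction on $\mu=\mu(Q)<\infty$, that $|(k,Q)|<\omega\cdot(\mu+1)$. Some member of $Q$ has a clause, say its $j$th, all of whose elements have value below $\mu$. Every vertex reached from $(k,Q)$ in $j+1$ steps contains an element of this clause. By the induction hypothesis, that vertex has value below $\omega\cdot\mu$. Hence $|(k,Q)|\le\omega\cdot\mu+j$.

These two bounds give all the assertions. ∎

**LEMMA 6.B.** *From systems $P$ and $P'$ one can construct a $\lambda$-clock for $\lambda=\max(\lambda(P),\lambda(P'))$, and another for $\lambda=\min(\lambda(P),\lambda(P'))$.*

*Proof.* A digraph $D$ becomes a $\lambda(D)$-clock if we adjoin a childless vertex, a vertex that is its own child, and then all vertices $p+\delta$ with $\delta<\kappa$. By Lemma 6.A, it is therefore enough to construct systems with the required $\lambda$. For the maximum, take the disjoint union.

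For the minimum, we may assume that $P$ and $P'$ are digraphs. Make all proper descendants into children, which changes no value. For $p\in P$ and $q\in P'$, introduce three positions.

- The position $(p,q)$ has one clause. It consists of all $[p',q]_1$ with $p'$ a child of $p$ and all $[p,q']_2$ with $q'$ a child of $q$.
- The position $[p,q]_1$ has a clause $\{(p,q')\}$ for each child $q'$ of $q$.
- The position $[p,q]_2$ has a clause $\{(p',q)\}$ for each child $p'$ of $p$.

Suppose $(p,q)$ has ordinal value. Then each child of either coordinate can be paired with a child of the other so that the pair has smaller value. By induction, $|p|=|q|<\infty$.

Conversely, if $|p|=|q|=\alpha<\infty$, then $|(p,q)|=2\cdot\alpha$. For by induction the members of its clause have exactly the values $2\cdot\beta+1$ with $\beta<\alpha$.

Thus every ordinal value of the new system is $2\cdot\alpha$ or $2\cdot\alpha+1$ for some ordinal $\alpha$ that is a value in both digraphs, and every such $2\cdot\alpha$ occurs. These $\alpha$ form the shorter of the two initial segments of values. Since $\alpha\le2\cdot\alpha<\alpha+\omega$, the result follows. ∎

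The next lemma tests values against a clock. The system being tested may have ordinal values beyond those of the clock, but these leave no trace in the result.

**LEMMA 6.C.** *From a system $P$ and a $\lambda$-clock $C$ one can construct a digraph $D$ with $\lambda(D)\le\lambda$ and vertices $\mathrm{low}(v)$ and $\mathrm{bit}(p,v)$, for $p\in P$ and $v\in C$, with the following values.*

(i) *If $|v|=\infty$, both vertices have value $\infty$.*

(ii) *If $|v|=\alpha<\infty$, then $\mathrm{low}(v)$ has value $\alpha+\theta$. The vertex $\mathrm{bit}(p,v)$ has value $\alpha+\theta+1$ if $|p|\ge\alpha$, and $\alpha+\theta$ otherwise.*

*Proof.* Form a system $T$ by adding to $C$ the positions $(p,v)$. For each clause $c$ of $p$ and each child $v'$ of $v$, give $(p,v)$ the clause
$$\{v'\}\cup\{(q,v')\mid q\in c\}.$$

We show by induction on $\alpha=|v|<\infty$ that $(p,v)$ has value $\infty$ if $|p|\ge\alpha$, and value at most $\alpha$ otherwise. In the first case, for all $c$ and $v'$ there is $q\in c$ with $|q|\ge|v'|$. So each clause of $(p,v)$ contains a position of value $\infty$. In the second case, choose $c$ whose members all have value below $|p|$, and choose $v'$ with $|v'|\ge|p|$. All members of the resulting clause have value at most $|v'|<\alpha$.

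Now let $|v|=\infty$. A clause with $|v'|=\infty$ contains a position of value $\infty$, namely $v'$. A clause with $|v'|<\infty$ either contains such a position or has only members of value at most $|v'|$. So $|(p,v)|$ is $\infty$ or is below $\lambda$. Hence $\lambda(T)\le\lambda$.

Apply Lemma 6.A to $T$, and put
$$\mathrm{low}(v)=v+\theta,\qquad \mathrm{bit}(p,v)=\max\Big(v+\theta,\ \min\big((p,v)^*,\ v+(\theta+1)\big)\Big).$$
These vertices have the stated values, and the operations introduce no ordinal value $\ge\lambda$. ∎

**LEMMA 6.D.** *From a $\lambda$-clock $C$ and a digraph $D$ with $\lambda(D)\le\lambda$ one can construct a $\lambda$-saturated digraph that has, for each $d\in D$, a designated vertex of value $|d|$.*

*Proof.* The vertices are the tuples $(d,c_1,\dots,c_k)$ with $d\in D$, $k\ge0$, and $c_j\in C$. To form a child, replace each coordinate by one of its children and append any vertex of $C$.

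Let $\mu$ be the least value of a coordinate. If $\mu$ is an ordinal, every child has smaller $\mu$. Each $\beta<\mu$ is attained: choose children of value at least $\beta$ and append a vertex of value $\beta$. If $\mu=\infty$, choose children of value $\infty$; the appended vertex then gives any desired value of the clock.

It follows that the value of a tuple is $\mu$ and that the digraph is $\lambda$-saturated. The designated vertex for $d$ is $(d)$. ∎

We turn to structures.

**DEFINITION 6.C.** For a finite tuple $\bar a$ in a structure $A$, let $\mathrm{tp}_\alpha(\bar a)$ consist of the atomic type of $\bar a$ together with the sequence of sets
$$\{\mathrm{tp}_\beta(\bar ab)\mid b\in A\},\qquad\beta<\alpha.$$

The *comparison system* of a finite family $(A_i)_{i\in S}$ has as its positions the families $(\bar a_i)_{i\in S}$ of tuples with a common atomic type. For each $i\in S$ and $b\in A_i$, such a position has a clause consisting of all positions $(\bar a_jb_j)_{j\in S}$ with $b_i=b$.

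Let $\lambda(A)$ be $\lambda(P)$, where $P$ is the comparison system of $(A,A)$.

Induction on $\alpha$ shows that a position has value at least $\alpha$ just in case its tuples all have the same $\mathrm{tp}_\alpha$. Another induction shows that equality of $\mathrm{tp}_\alpha$ is preserved when corresponding coordinates are deleted. The ordinal $\lambda(A)$ depends only on the isomorphism type of $A$. The following is a form of Scott's analysis.

**LEMMA 6.E.** *If $\lambda(A)=\lambda(B)=\lambda$, and the same sequences $(\mathrm{tp}_\alpha(\bar a))_{\alpha<\lambda}$ are realized in $A$ and in $B$, then $A\cong B$.*

*Proof.* We show that having the same sequence is a back-and-forth relation. It holds of the empty tuples, since a sequence determines the length of its tuple.

Suppose it holds of $\bar a$ and $\bar b$, and let $a\in A$. Some $\bar b'b'$ in $B$ has the sequence of $\bar aa$. Then $\bar b'$ and $\bar b$ have the same sequence. So $(\bar b',\bar b)$ has value at least $\lambda$ in the comparison system of $(B,B)$, and hence value $\infty$. Consequently some $\bar bb$ has the sequence of $\bar b'b'$, and thus of $\bar aa$. The other direction is symmetric. ∎

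*Proof of Proposition 6.A.* Let $(A_1,\dots,A_m)$ be any profile. By repeated use of Lemma 6.B, construct a $\lambda$-clock $C$ for
$$\lambda=\max_S\ \min_{i\in S}\ \lambda(A_i), \tag{5}$$
where $S$ ranges over coalitions. By Lemma 6.D we may take $C$ to be $\lambda$-saturated.

Take the disjoint union of $C$ and the comparison systems of all coalitions. For each comparison position $q=(\bar a_i)_{i\in S}$ and each $w\in C$, add a position $p$ that has the clauses of both $q$ and $w$. Thus $|p|=\min(|q|,|w|)$. Call these new positions *columns*. Write $A_p$ and $\bar a_p$ for $A_i$ and $\bar a_i$, where $i=\min S$.

Apply Lemma 6.C to this system and $C$. By Lemma 6.D we may take the resulting digraph $D$ to be $\lambda$-saturated.

We now define a directed graph $\Gamma$ with labelled edges. Its vertices are a root, the columns, the vertices of $D$, and the *cells* $(p,v,\bar b,u)$. Here $p$ is a column, $v,u\in C$, and $\bar b$ is a tuple of $A_p$ extending $\bar a_p$. We count the true sentence $\top$ among the atomic formulas. The edges are as follows.

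(a) The root has an edge labelled "column" to each column.

(b) A column $p$ has an edge labelled "box" to each cell $(p,v,\bar a_p,v)$. Such a cell is called a *box of level* $|v|$.

(c) A cell $(p,v,\bar b,u)$ has an edge labelled "step" to each $(p,v,\bar bb,u')$, where $b\in A_p$ and $u'$ is a child of $u$.

(d) For each atomic formula $\varphi$, the cell $(p,v,\bar b,u)$ has one edge labelled $\varphi$. It leads to $\mathrm{bit}(p,v)$ if $\bar b$ assigns values to all variables of $\varphi$ and satisfies $\varphi$. Otherwise it leads to $\mathrm{low}(v)$.

(e) The edges of $D$ are labelled "tick."

Let $F(A_1,\dots,A_m)$ be the labelled tree of finite paths from the root of $\Gamma$, with each step of a path tagged by an arbitrary natural number. The tags serve only to duplicate nodes and are not part of the structure. The map $F$ is Borel.

Recall that a *bisimulation* is a relation between vertices such that every edge leaving either of two related vertices is matched by an edge with the same label leaving the other, with related endpoints. In our trees, each combination of a label and a bisimilarity class occurs among the children of a node either infinitely often or not at all. Matching children level by level therefore shows that two such trees are isomorphic just in case the roots of their graphs are bisimilar.

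The *content* of a column $p$ is the function on $\{\alpha\mid\alpha<\lambda\}$ whose value at $\alpha$ is $\mathrm{tp}_\alpha(\bar a_p)$ if $\alpha\le|p|$, and a blank otherwise.

**CLAIM 1.** Two profiles, possibly with different parameters $[n,m]$, yield isomorphic trees just in case they yield the same $\lambda$ and the same set of contents.

*Proof of Claim 1.* The rank of a cell $(p,v,\bar b,u)$ with respect to "step" edges is $|u|$, and bisimulations preserve this rank. Columns exist, since empty tuples have a common atomic type. Each column has boxes of exactly the levels below $\lambda$ and of level $\infty$. Hence the tree determines $\lambda$.

Suppose then that the two profiles yield the same $\lambda$. In $\lambda$-saturated digraphs, vertices are bisimilar just in case they have equal values. Compare two boxes of the same level.

*Case 1.* The level is $\infty$. All formula edges from the boxes, and from the cells below them, lead to vertices of value $\infty$. Relating cells with equal $|u|$ shows that the boxes are bisimilar.

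*Case 2.* The level is $\alpha<\lambda$, and both contents are blank at $\alpha$. All those formula edges lead to vertices of value $\alpha+\theta$. The boxes are bisimilar in the same way.

*Case 3.* Exactly one content is blank at $\alpha$. The edges labelled $\top$ lead to values $\alpha+\theta$ and $\alpha+\theta+1$, so the boxes are not bisimilar.

*Case 4.* Neither content is blank at $\alpha$. The formula edges from a cell then record exactly the atomic type of its tuple. Since $C$ is saturated, induction on $\beta\le\alpha$ shows that two of these cells with $|u|=\beta$ are bisimilar just in case their tuples have the same $\mathrm{tp}_\beta$. So the boxes are bisimilar just in case the contents agree at $\alpha$.

Thus columns are bisimilar just in case they have the same content, and the claim follows.

**CLAIM 2.** Suppose at least $n$ of the $A_i$ are copies of $A$. Then $\lambda=\lambda(A)$, and the contents are exactly the functions
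$$\alpha\longmapsto\begin{cases}\mathrm{tp}_\alpha(\bar a)&\text{if }\alpha\le\delta,\\ \text{blank}&\text{otherwise,}\end{cases}$$
where $\bar a$ is a tuple of $A$, and $\delta<\lambda$ or $\delta=\infty$.

*Proof of Claim 2.* Every coalition contains a copy of $A$, and some coalition contains nothing else. So (5) gives $\lambda=\lambda(A)$.

Let $p$ be a column formed from $(\bar a_i)_{i\in S}$, and choose $i\in S$ with $A_i\cong A$. For $\alpha\le|p|$ we have $\mathrm{tp}_\alpha(\bar a_p)=\mathrm{tp}_\alpha(\bar a_i)$. So the content has the stated form, with $\delta=|p|$ if $|p|<\lambda$ and $\delta=\infty$ otherwise.

Conversely, let $\bar a$ and $\delta$ be given. In a coalition of copies of $A$, the images of $\bar a$ under isomorphisms form a position of value $\infty$. Combining it with a vertex $w$ of value $\delta$ gives the required column.

Finally, let $\rho(A)$ be the tree obtained from $(A,A,A)$ with parameters $[2,3]$. By the two claims, $\rho$ preserves isomorphism, and $F(A_1,\dots,A_m)\cong\rho(A)$ whenever at least $n$ of the $A_i$ are copies of $A$.

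If $\rho(A)\cong\rho(B)$, then $\lambda(A)=\lambda(B)$, and the two structures yield the same contents without blanks. Since $\lambda$ is a limit ordinal, these are exactly the sequences of Lemma 6.E. Hence $A\cong B$. So $\rho$ is a translation, and $F$ is an $[n,m]$-rule via $\rho$. ∎

**COROLLARY 6.B.** *Let $\rho$ be the foregoing translation of the class of graphs. No Borel function sends every copy of every $\rho(A)$ to a copy of $A$.*

*Proof.* Composing such a function with $F$ would contradict Corollary 5.A. ∎

## 7. CONCLUDING REMARKS

Proposition 4.A depends on dictionaries being invertible. Suppose instead that graphs count as equivalent when each has a homomorphism into the other. This relation is not Borel (Louveau and Rosendal, 2005). Yet the disjoint union of the categorical products $A\times B$, $B\times C$, and $A\times C$ is equivalent to the majority of $A,B,C$ whenever there is one. The homomorphisms that show this are built from the given ones by pairing and projection. So under this weaker equivalence a majority can be reported, and the report certified, with no equivalence test.

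Two questions remain open. We do not know whether a Borel class that is not recognizable can have a native aggregator. Section 5 excludes this for graphs and for all classes of the form $K^{++}$, and Section 4 excludes it in general when certificates are required. Nor do we know whether every theory space, rather than every Borel class of countable structures, has a $[2,3]$-rule via some translation.
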